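# How Many Forward Passes Is a Noisy Gradient Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

MeZO fine-tunes a model by adding up random directions, weighted according to the results of forward passes. Its analysis shows that, when the Hessian has low effective rank, the expected loss falls at a rate comparable to that of backpropagation. We ask whether forward passes can produce *the same model*, in distribution, as gradient training with Gaussian noise. We show that they can, with no assumption on the Hessian and no dependence on the dimension, and we determine the cost of a step including its leading constant. Let $g$ be the gradient, $\sigma$ the noise level, and $s=\|g\|^2/\sigma^2$. (1) If $\|g\|$ is known, an exact sample of $\mathcal N(g,\sigma^2I)$ costs $s+1$ directional derivatives on average. (2) If $\|g\|$ is unknown, the cost is $(2+o(1))s$. (3) For an arbitrary measurable score in $[-1,1]$, such as accuracy, the noisy gradient of its Gaussian smoothing at scale $\epsilon$ costs $(1+o(1))/(\epsilon\sigma)^2$ forward passes, each on a single example. In (2) and (3), the total variation error enters only through logarithms in lower-order terms. All three leading constants are optimal among adaptive algorithms. The samplers change only the number of directions and their scalar weights, so they run in place.

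## 1 Introduction

Malladi et al. [1] introduced MeZO, an in-place implementation of the SPSA estimator [2]. It draws directions $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ from stored seeds, measures $z_i^\top g$ with forward passes, and steps along $\frac1n\sum_i(z_i^\top g)z_i$. Their theory bounds the slowdown relative to SGD by the local effective rank of the Hessian. Their experiments go further: MeZO often matches backpropagation on downstream tasks, and it can train on accuracy and F1.

A bound on the expected loss leaves most properties of the trained model undetermined. It does not say which minimum is found, what the model predicts on new inputs, or what it reveals about the data. These questions have been studied extensively for methods that use a *noisy gradient* $\mathcal N(g,\sigma^2I)$, such as Langevin dynamics [3] and private SGD [4]. If forward passes could generate this distribution, those results would transfer to them.

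SPSA is often described as a gradient plus noise, but its noise is not Gaussian and depends on $g$. Its covariance is $(\|g\|^2I+gg^\top)/n$. Adding isotropic noise leaves the term $gg^\top/n$, which shrinks only polynomially in $n$ and recurs at every step. For a non-differentiable score there is a further obstacle, since a forward pass does not return a linear measurement of the gradient at all.

In this work we show that a different choice of scalar weights makes the estimate Gaussian, and we find the optimal number of directions. Let $q\asymp\log(8/\delta)$, where $\delta$ is the total variation error, and let $\lambda=1/(\epsilon\sigma)$.

| Objective | Expected cost of our sampler | Lower bound |
|---|---|---|
| Differentiable, gradient norm known | $s+1$, with $\delta=0$ | $s-o(1)$ |
| Differentiable | $2s+O(s^{2/3}q^{1/3}+q)$ | $(2-o(1))s$ |
| Any measurable score in $[-1,1]$ | $\lambda^2+O(\lambda^{4/3}q+q^3)$ | $(1-o(1))\lambda^2$ |

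Our contributions are as follows.

1. For differentiable losses, we give samplers whose cost depends on the loss only through $s$ (Theorems 1 and 2). The second needs no prior bound on the gradient.
2. For bounded scores, we give a sampler that needs no regularity at all (Theorem 3). To first order, it uses as many passes as the ordinary one-point estimator needs to reach the same noise level on a $\pm1$ score. It turns single-example evaluations into the *full-batch* gradient plus Gaussian noise.
3. We prove matching lower bounds (Theorem 4). In particular, not knowing the single number $\|g\|$ doubles the cost.
4. We deduce that forward passes can reproduce the whole trajectory of any method that uses noisy gradients, including its privacy guarantee (Corollaries 1 and 2).

## 2 Zeroth-order simulation

**Definition 1 (Simulation).** A randomized procedure *$\delta$-simulates* the noisy gradient if the law of its output is within total variation distance $\delta$ of $\mathcal N(g,\sigma^2I_d)$.

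The directions count as internal randomness of the procedure. We assume exact real arithmetic. For $0<\delta<1$, put $q=\lceil\log(8/\delta)\rceil\ge3$. Constants in $O(\cdot)$ are absolute.

### 2.1 Differentiable losses

Let $g=\nabla\mathcal L(\theta;\mathcal B)$ be a minibatch gradient. A *probe* draws a fresh $z\sim\mathcal N(0,I_d)$ and measures $y=z^\top g/\sigma$. Thus $y\sim\mathcal N(0,s)$. A probe is one forward-mode pass, or the limit of a finite difference (see Proposition 1).

The first sampler is normalized SPSA with a random number of directions and a random sign.

> **Algorithm 1 (known norm).**
> 1. Draw $K\sim\mathrm{Poisson}(s/2)$ and make $n=2K+1$ probes, obtaining $y\in\mathbb R^n$.
> 2. Set $a=y/\|y\|$ with probability $1/(1+e^{-2\|y\|})$, and $a=-y/\|y\|$ otherwise. If $s=0$, set $a=1$.
> 3. Return $\sigma\sum_i a_iz_i$.

When the norm is unknown, we draw the weights from a density on the sphere. Let $J_\nu$ be the Bessel function of the first kind, and put
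$$\Omega_\nu(R)=\Gamma(\nu+1)(2/R)^\nu J_\nu(R),\qquad \Omega_\nu(0)=1.$$
For $n=2\nu+3$, a unit vector $a\in\mathbb R^n$, and $y\in\mathbb R^n$, define
$$W(a,y)=e^{a^\top y}\,\Omega_\nu\big(\|y-(a^\top y)a\|\big).\tag{1}$$

> **Algorithm 2 (unknown norm).**
> 1. Make $16q$ probes. Let $S_1$ be their mean square.
> 2. Make $k=16q+\lfloor S_1^{2/3}q^{1/3}\rfloor$ new probes. Let $S$ be their mean square divided by $1-2\sqrt{q/k}$.
> 3. Let $\nu$ be the least integer with $\nu-S>(6q\nu^2)^{1/3}$. Make $n=2\nu+3$ new probes, with directions $z_i$ and results $y\in\mathbb R^n$.
> 4. Draw $a$ from the unit sphere with density proportional to $\max\{W(a,y),0\}$.
> 5. Return $\sigma\sum_i a_iz_i$.

The density in step 4 depends only on the angle between $a$ and $y$, so this step is a one-dimensional sampling problem.

### 2.2 Non-differentiable objectives

Now let $\mathcal L:\mathbb R^d\to[-1,1]$ be measurable. A forward pass at $\theta'$ returns a score in $[-1,1]$ with mean $\mathcal L(\theta')$, using fresh randomness. For instance, it may report whether the model answers one random example correctly. The relevant gradient is that of the smoothed objective [5]:
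$$g=\nabla_\theta\,\mathbb E\,\mathcal L(\theta+\epsilon z)=\epsilon^{-1}\,\mathbb E[\mathcal L(\theta+\epsilon z)\,z].\tag{2}$$
This is also the mean of the MeZO estimate at perturbation scale $\epsilon$.

The sampler uses a finite measure $\Pi$ on $\mathbb R$ with $O(q)$ atoms. It depends only on $\lambda$ and $\delta$, and is given explicitly in Appendix A.3. For large $\lambda$, nearly all of its mass is at one point close to $1/\lambda$. The other atoms cancel its odd moments of orders $3$ through $2q+3$.

> **Algorithm 3 (bounded scores).**
> 1. Draw weights $a_1,\dots,a_n$ as the points of a Poisson process with intensity $\Pi$.
> 2. For each $i$, draw $z_i\sim\mathcal N(0,I_d)$ and obtain a score $F_i$ at $\theta+\epsilon z_i$. Round it to a random sign $\chi_i$ with mean $F_i$.
> 3. Draw $z_0\sim\mathcal N(0,I_d)$ and return
> $$\sigma\Big[\sum_i a_i\chi_iz_i+\Big(1-\sum_i a_i^2\Big)_+^{1/2}z_0\Big].$$

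**Memory.** Each sampler returns a linear combination of Gaussian directions. As in the $n$-SPSA version of MeZO [1, Algorithm 2], we store one seed and one scalar per direction, and regenerate the directions to apply an SGD update in place. No second parameter vector is needed.

## 3 Theory

All proofs are in Appendix A.

### 3.1 Per-step analysis

**Theorem 1 (Known norm).** *The output of Algorithm 1 has law exactly $\mathcal N(g,\sigma^2I_d)$. The expected number of probes is $s+1$. If only an upper bound $\bar s\ge s$ is known, exact simulation is possible with $O(\bar s+1)$ expected probes.*

**Theorem 2 (Unknown norm).** *For every $d$ and every $g\in\mathbb R^d$, Algorithm 2 $\delta$-simulates the noisy gradient. Its expected number of probes is at most*
$$2s+O\big(s^{2/3}q^{1/3}+q\big).$$

The kernel $W$ would be exact if negative probabilities were allowed. Its exponential factor shifts the mean of $a^\top y$, and its Bessel factor supplies the unknown normalizing constant. The negative part of $W$ becomes negligible just beyond $n=2s$.

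Exact directional derivatives are not essential to this sampler.

**Proposition 1 (Finite differences).** *Suppose $\mathcal L(\cdot\,;\mathcal B)$ is differentiable at $\theta$. In Algorithm 2, replace each probe result by*
$$\frac{\mathcal L(\theta+\epsilon z;\mathcal B)-\mathcal L(\theta;\mathcal B)}{\epsilon\sigma}.$$
*The two versions can be coupled so that, with probability tending to one as $\epsilon\to0$, they use the same number of probes and return the same vector.*

Thus $n$ probes cost $n+1$ ordinary forward passes. The next theorem holds at every $\epsilon>0$.

**Theorem 3 (Bounded scores).** *For every $d$ and every measurable $\mathcal L:\mathbb R^d\to[-1,1]$, Algorithm 3 $\delta$-simulates the noisy version of the gradient (2). With $\lambda=1/(\epsilon\sigma)$, its expected number of forward passes is at most*
$$\lambda^2+O\big(\lambda^{4/3}q+q^3\big).$$

The score may be far from linear. In the proof, its Hermite component of degree $k$ affects the output only through the $k$th moment of $\Pi$. Even degrees cancel by symmetry, degree one gives the gradient, and the choice of $\Pi$ suppresses the rest.

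### 3.2 Lower bounds

The lower bounds apply to any randomized procedure that evaluates the objective exactly at adaptively chosen points, stops adaptively, and outputs an arbitrary vector. Memory and computation are unrestricted. Write $\bar n$ for the expected number of evaluations.

**Theorem 4 (Optimal constants).** *The following hold along any sequence of procedures with $\delta\to0$.*

*(a) Fix $s>0$ and let $d\to\infty$. Suppose the procedure is a $\delta$-simulation for every loss $\theta\mapsto g^\top\theta$ with $\|g\|^2=s\sigma^2$. For $g$ uniform on this sphere, $\bar n\ge s-o(1)$.*

*(b) Let $s\to\infty$ and $d/s\to\infty$. Suppose the procedure is a $\delta$-simulation for every linear loss. For $g\sim\mathcal N(0,\frac{s\sigma^2}{d}I_d)$, we have $\bar n\ge(2-o(1))s$.*

*(c) Let $\lambda\ge1$ and $d\to\infty$. Suppose the procedure is a $\delta$-simulation of (2) for every measurable $\mathcal L:\mathbb R^d\to\{-1,1\}$. Then $\sup_{\mathcal L}\bar n\ge(1-o(1))\lambda^2$.*

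Some condition on $d$ is needed in (a) and (b), because $d$ evaluations determine a linear loss.

### 3.3 Trajectory analysis

Consider any method that, for $t=1,\dots,T$, adaptively chooses $\theta_t$, $\mathcal B_t$ and $\sigma_t$, and receives a sample of $\mathcal N(\nabla\mathcal L(\theta_t;\mathcal B_t),\sigma_t^2I)$. It may process these samples in any way, for example with momentum or Adam.

**Corollary 1 (Whole runs).** *Replace each sample by Algorithm 2 with error $\delta/T$. The law of the entire run changes by at most $\delta$ in total variation. Let*
$$\mathcal S=\mathbb E\sum_t\|\nabla\mathcal L(\theta_t;\mathcal B_t)\|^2/\sigma_t^2$$
*along the simulated run, and let $q_T=\lceil\log(8T/\delta)\rceil$. The expected number of probes is at most*
$$2\mathcal S+O\big(\mathcal S^{2/3}(Tq_T)^{1/3}+Tq_T\big).$$
*For bounded scores and fixed $\lambda$, Algorithm 3 gives the same total variation guarantee with $T\lambda^2+O(T\lambda^{4/3}q_T+Tq_T^3)$ expected forward passes.*

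This separates the two ingredients in the analysis of [1]. The cost of removing backpropagation is determined by $s$, on any landscape. The effective rank determines how small $s$ can be without harming the first-order method. On a quadratic with $0\preceq H\preceq\ell I$ and $\operatorname{tr}H\le\ell r$, the noise adds at most $\frac12\eta^2\sigma^2\ell r$ to the expected loss in a step of size $\eta$. At $s=r$, this equals the usual second-order term $\frac12\eta^2\ell\|g\|^2$.

**Corollary 2 (Privacy).** *Let $\mathcal L$ be the average of $N$ per-example scores in $[-1,1]$, and let each forward pass use one uniformly random example. Run $T$ adaptive steps of Algorithm 3 with error $\delta/T$, with no other access to the data, and keep the seeds secret. On every dataset, the outputs are within total variation distance $\delta$ of those of a mechanism that is Gaussian differentially private [6], under replacement of one example, with parameter*
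$$\sqrt{8T/\pi}\;\lambda/N.$$

No clipping is required. When $\lambda^2\gg q_T^3$, this parameter is $(1+o(1))\sqrt{8Q/\pi}/N$, where $Q$ is the bound on the number of forward passes in Corollary 1.

## 4 Related work

**Dimension-free zeroth-order optimization.** Malladi et al. [1], Yue et al. [7] and Zhang et al. [8] replace the dimension by spectral quantities of the Hessian. Recent work obtains such rates under pointwise trace-norm conditions [9] and studies the role of randomization [10]. These results bound losses or gradient norms. Ours identify the law of the iterates and require no curvature bound.

**Privacy and sampling from forward passes.** Gupta et al. [11] show that the inherent noise of standard zeroth-order estimators does not ensure privacy. Their negative result for estimators uses the fact that these vanish when the objective does, which is not true of ours. Wang and Tang [12] study privacy from the intrinsic randomness of such estimators in distributed optimization, and [13] develops amplification bounds for their anisotropic noise. Naldi et al. [14] analyze zeroth-order Langevin dynamics through the bias and variance of the estimator. Das et al. [15] exploit approximate Gaussianity and covariance correction in stochastic-gradient samplers. Our samplers have error that decays exponentially in a power of the number of passes, at the optimal leading cost.

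**Transforming one distribution into another.** Channel simulation selects a sample from seeded Gaussian candidates [16]. Splitting a Gaussian into pieces that each carry little information avoids the exponential cost of this selection [17]. That approach needs the value of $g^\top x$ at each candidate $x$, which a bounded score does not supply, and it was not designed to optimize the number of measurements. Poissonization is a standard tool in the Gaussian approximation of statistical experiments [18]. Lanconelli and Stan [19] prove a dimension-free local limit theorem using Wiener chaos. This is the closest precedent we know for Theorem 3, which in addition allows a growing mean shift and reaches high accuracy at the optimal sample size.

**Tools.** Theorem 1 rests on the classical Poisson mixture formula for the noncentral $\chi^2$ law, and its sign rule is that of the Barker proposal [20]. Constructing an exact signed kernel and then discarding its negative part is the method of Lou, Bresler and Pananjady [21]. Unbiased estimation of the exponential of a variance by a Bessel series goes back to Finney [22]. Isolating the linear part of a function by mixing noise operators is an idea of Pisier [23].

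## 5 Conclusion

Forward passes can reproduce noisy gradient training in distribution, using in-place updates, and the cost of one step has a sharp constant that does not depend on the dimension. The same holds for the smoothed gradients of objectives that cannot be backpropagated.

There are limitations. The cost grows as $\sigma^{-2}$, so noiseless training is not covered. Our lower bounds concern one step, and a trajectory on a particular loss may be cheaper. We have not optimized the lower-order terms, which are large in Theorem 3, and we report no experiments. Determining the optimal second-order terms remains open.

## Appendix A: Proofs

We divide the output by $\sigma$ and call the result $X$. For differentiable losses we also rescale $g$, so that the target is $\mathcal N(g,I)$ and $s=\|g\|^2$.

### A.1 Known norm

**Lemma 1 (Reduction to one dimension).** *Let $z_1,z_2,\dots$ be independent standard Gaussian vectors, and let $y_i=g^\top z_i$. Let $a$ be a finitely supported unit vector computed from $(y_i)$ and independent randomness. Then*
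$$\mathrm{TV}\Big(\sum_ia_iz_i,\ \mathcal N(g,I)\Big)=\mathrm{TV}\big(a^\top y,\ \mathcal N(s,s)\big).$$

*Proof.* The projections of the $z_i$ onto $g^\perp$ are independent of $(a,y)$. Since $\|a\|=1$, the projection of $X=\sum_ia_iz_i$ onto $g^\perp$ is standard Gaussian conditionally on $(a,y)$. It is therefore independent of $g^\top X=a^\top y$. The target has the same product structure, with $g^\top X\sim\mathcal N(s,s)$. ∎

In particular, Algorithms 1 and 2 are exact when $s=0$.

**Proof of Theorem 1.** Let $s>0$. Given $K=k$, the variable $w=\|y\|/\sqrt s$ has the $\chi_{2k+1}$ density
$$\sqrt{2/\pi}\;\frac{w^{2k}e^{-w^2/2}}{(2k-1)!!}.$$
Average over $K$ and use $2^kk!\,(2k-1)!!=(2k)!$. The density of $w$ becomes
$$\sqrt{2/\pi}\;e^{-(w^2+s)/2}\cosh(\sqrt s\,w).$$
This is the density of $|\sqrt s+Z|$ for $Z\sim\mathcal N(0,1)$. Given its absolute value $w$, the variable $\sqrt s+Z$ is positive with odds $e^{2\sqrt s\,w}=e^{2\|y\|}$. These are the odds used in step 2. Hence $a^\top y\sim\mathcal N(s,s)$, and Lemma 1 applies. Also $\mathbb E(2K+1)=s+1$.

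Now suppose only $\bar s\ge s$ is known, with $\bar s>0$. It suffices to generate $K$ from separate probes. Put $s'=s/(2\bar s)$. After two probes, declare heads with probability $1-\exp(-(y_1^2+y_2^2)/(4\bar s))$. This gives a coin of bias $p=s'/(1+s')\le1/3$.

Huber [27] gives a procedure that, for all $p\le1/3$, turns such coins into a coin of bias $2p$ using $O(1)$ expected flips. Draw $J$ with $\Pr(J=j)=2^{-j}$ for $j\ge1$, and flip $J$ of the new coins. They are all heads with probability $\sum_{j\ge1}p^j=s'$. Repeat this experiment a $\mathrm{Poisson}(\bar s)$ number of times. The number of successes is $\mathrm{Poisson}(s/2)$, and the expected cost is $O(\bar s)$. ∎

### A.2 Unknown norm

We use three facts about Bessel functions of positive integer order $\nu$.

- If $b$ is uniform on the unit sphere of $\mathbb R^{2\nu+2}$, then $\mathbb Ee^{\mathrm ib^\top x}=\Omega_\nu(\|x\|)$. This is Poisson's integral [24, §3.3].
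- $J_\nu(R)>0$ for $0<R\le\nu$ [24, §15.3].
- $|J_\nu(R)|\le\nu^{-1/3}$ for all $R>0$ [25].

**Lemma 2.** *Suppose $\nu>s>0$ and $A:=(\nu-s)^3/(6\nu^2)\ge2$. Let $y\sim\mathcal N(0,sI_n)$ with $n=2\nu+3$, and draw $a$ as in step 4 of Algorithm 2. Then*
$$\mathrm{TV}\big(a^\top y,\ \mathcal N(s,s)\big)\le e^{-A}.$$

*Proof.* Write $da$ for the uniform probability measure on the sphere. Given $a$, let $b$ be a uniform unit vector in $a^\perp$. The first fact gives
$$W(a,y)=\mathbb E_b\,e^{(a+\mathrm ib)^\top y}.$$

*Normalization.* Since $(a+\mathrm ib)^\top(a+\mathrm ib)=0$, the function $y\mapsto\int W(a,y)\,da$ is harmonic. It is also rotation invariant. By the mean value property it equals its value at zero, so
$$\int W(a,y)\,da=1\quad\text{for every }y.\tag{3}$$

*The signed kernel is exact.* Fix $a$. The variables $u=a^\top y\sim\mathcal N(0,s)$ and $R=\|y-ua\|$ are independent, and
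$$\mathbb E\,\Omega_\nu(R)=\mathbb E\,e^{\mathrm ib^\top y}=e^{-s/2}.$$
Under the signed measure $W(a,y)\,da\,\mathcal N(0,sI_n)(dy)$, the marginal of $u$ is therefore $e^{u-s/2}\mathcal N(0,s)(du)$, which is $\mathcal N(s,s)$.

*The cost of truncation.* Let $M(y)=\int W_-(a,y)\,da$. By (3), the algorithm uses the density $W_+/(1+M)$, whose $L^1$ distance from $W$ is $2M$. So the error is at most
$$\mathbb EM(y)=e^{s/2}\,\mathbb E[\Omega_\nu(R)]_-.$$
The density of $R$ is
$$\frac{R^{2\nu+1}e^{-R^2/(2s)}}{2^\nu\,\Gamma(\nu+1)\,s^{\nu+1}}.$$
The other two facts now give
$$\mathbb EM(y)\le\nu^{-1/3}e^{s/2}\int_\nu^\infty(R/s)^{\nu+1}e^{-R^2/(2s)}\,dR.$$

Put $\beta=\nu/s$. Then
$$\beta-1\ge\frac{\nu-s}{\nu}=\Big(\frac{6A}{\nu}\Big)^{1/3}\ge2\nu^{-1/3}.$$
For $R\ge\nu$, the logarithmic derivative of the integrand is at most $1+1/\nu-\beta\le-\nu^{-1/3}$. The integral is thus at most $\nu^{1/3}$ times the integrand at $R=\nu$. This yields
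$$\mathbb EM(y)\le\beta e^{-s\varphi(\beta)},\qquad\varphi(\beta)=\tfrac12\beta^2-\beta\log\beta-\tfrac12.$$
We have $\varphi(1)=\varphi'(1)=0$, and $\varphi''(t)=(t-1)/t\ge(t-1)/\beta$ on $[1,\beta]$. Hence
$$s\varphi(\beta)\ge\frac{s(\beta-1)^3}{6\beta}=\beta A.$$
Finally, $\beta e^{-\beta A}\le e^{-A}$ because $A,\beta\ge1$. ∎

**Proof of Theorem 2.** When $s=0$ the output is exact and the cost is $O(q)$, so let $s>0$.

The bound $\Pr(\chi_k^2\le k-2\sqrt{kq})\le e^{-q}$ [26] shows that $S\ge s$ with probability at least $1-e^{-q}$. On this event, the choice of $\nu$ gives $A\ge q$. The probes in step 3 are fresh, so Lemmas 1 and 2 bound the total error by $2e^{-q}\le\delta$.

For the cost, Jensen's inequality gives $\mathbb Ek\le16q+s^{2/3}q^{1/3}$. Since $k\ge16q$ and $k\ge S_1^{2/3}q^{1/3}$,
$$\mathbb E[S\mid S_1]=\frac{s}{1-2\sqrt{q/k}}\le s\,\min\big\{2,\ 1+4(q/S_1)^{1/3}\big\}.$$
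Also $\mathbb ES_1^{-1}=16q/((16q-2)s)\le2/s$. Therefore $\mathbb ES\le2s$ and $\mathbb ES\le s+O(s^{2/3}q^{1/3})$.

If $\Delta>48(S^{2/3}q^{1/3}+q)$, then
$$(6q)^{1/3}(S+\Delta)^{2/3}\le(6q)^{1/3}\big(S^{2/3}+\Delta^{2/3}\big)<\Delta.$$
So $\nu\le S+48(S^{2/3}q^{1/3}+q)+1$. Taking the expectation of the total cost $16q+k+2\nu+3$, and using Jensen's inequality again, proves the bound. ∎

**Proof of Proposition 1.** Give both versions the same infinite sequence of directions, and condition on it. Each finite difference converges to the corresponding probe result.

The integers $k$ and $\nu$ are right-continuous step functions of $S_1\ge0$ and $S\ge0$. If $s>0$, these arguments almost surely avoid the jumps. If $s=0$, both arguments are zero. In either case, the two versions almost surely choose the same $k$ and $\nu$ for all small $\epsilon$.

The density in step 4 is jointly continuous in $(a,y)$, since its normalizing constant is at least one by (3). The conditional laws of $a$ therefore converge in total variation. Couple them maximally and apply dominated convergence. ∎

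### A.3 Bounded scores

Put $f(z)=\mathcal L(\theta+\epsilon z)$ and $\mu=\mathbb E[f(z)z]$. The target for $X$ is $\mathcal N(\lambda\mu,I)$. Write $M_k=\int a^k\,\Pi(da)$.

**Lemma 3.** *Suppose $\Pi$ is a finite measure on $[-\rho,\rho]$, where $0<\rho<1$, and $M_1=\lambda$. Then Algorithm 3 satisfies*
$$\mathrm{TV}\big(X,\mathcal N(\lambda\mu,I)\big)\le\sup_{k\ge3,\ k\text{ odd}}\frac{|M_k|}{\rho^k}+\Pr\Big(\sum_ia_i^2>1-\rho^2\Big).$$

*Proof.* The vectors $\zeta_i=\chi_iz_i$ are independent and identically distributed, and independent of the weights. Their density with respect to the standard Gaussian measure $\gamma$ is
$$\frac{1+f(x)}2+\frac{1-f(-x)}2=1+h(x),\qquad h(x)=\frac{f(x)-f(-x)}2.$$
The function $h$ is odd and $|h|\le1$. Its Hermite expansion $h=\sum_kh_k$ in $L^2(\gamma)$ therefore has only odd degrees, and $h_1(x)=\mu^\top x$.

We interpolate between the target and the output. Give each weight an independent uniform time $\tau_i\in[0,1]$, and set
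$$w_t=(1-t)\lambda\mu+\sum_{\tau_i\le t}a_i\zeta_i,\qquad V_t=\sum_{\tau_i\le t}a_i^2.$$
Fix a measurable $\phi:\mathbb R^d\to[0,1]$. For $V\le1$, define
$$U(w,V)=\mathbb E\,\phi\big(w+\sqrt{1-V}\,Z\big),\qquad Z\sim\gamma.$$
Then $U(w_0,V_0)$ is the expectation of $\phi$ under the target.

Let $\tau$ be the first time that $V_t>1-\rho^2$, or $1$ if there is no such time. Note that $V_\tau\le1$. Before $\tau$, the function $U$ is smooth in $w$ with bounded gradient, and the process jumps at a finite rate. Dynkin's formula gives
$$\mathbb EU(w_\tau,V_\tau)-U(w_0,V_0)=\mathbb E\int_0^\tau\mathcal GU(w_t,V_t)\,dt,$$
where
$$\mathcal GU(w,V)=\int\big[\mathbb E_\zeta U(w+a\zeta,V+a^2)-U(w,V)\big]\,\Pi(da)-\lambda\mu^\top\nabla_wU(w,V).$$

Fix $(w,V)$ with $v:=\sqrt{1-V}\ge\rho$. Put $\psi(z)=\phi(w+vz)$, with Hermite components $\psi_k$. For $|c|\le1$, the Mehler operator $T_c\psi(x)=\mathbb E\psi(cx+\sqrt{1-c^2}Z)$ multiplies $\psi_k$ by $c^k$. We have $U(w+a\zeta,V+a^2)=T_{a/v}\psi(\zeta)$, so
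$$\mathbb E_\zeta U(w+a\zeta,V+a^2)=\langle T_{a/v}\psi,1+h\rangle=U(w,V)+\sum_{k\text{ odd}}(a/v)^k\langle\psi_k,h_k\rangle.$$
Differentiating the Gaussian density gives
$$\langle\psi_1,h_1\rangle=\mu^\top\mathbb E[\psi(Z)Z]=v\,\mu^\top\nabla_wU(w,V).$$
Since $M_1=\lambda$, the term of degree one cancels the drift. What remains is
$$\mathcal GU(w,V)=\sum_{k\ge3,\ k\text{ odd}}M_kv^{-k}\langle\psi_k,h_k\rangle.$$
By Cauchy–Schwarz, $\sum_k|\langle\psi_k,h_k\rangle|\le\|\psi\|_2\|h\|_2\le1$. Hence $|\mathcal GU|$ is at most the supremum in the statement.

On the event $V_1\le1-\rho^2$, the value $U(w_\tau,V_\tau)$ is the conditional expectation of $\phi(X)$ given the process. Off this event, both quantities lie in $[0,1]$. This accounts for the second term. ∎

**Proof of Theorem 3.**

*Parameters.* Let $m=2q+2\ge8$. Let $\Lambda$ be the least real number such that
$$\Lambda\ge(14m)^{3/2}\quad\text{and}\quad\Lambda-7m\Lambda^{1/3}\ge\lambda.$$
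Set
$$\alpha=\Lambda^{-1},\qquad b=\Lambda^{-1/3},\qquad\kappa=mb^2=\frac{m\alpha}b\le\frac1{14},\qquad\rho=\sqrt\kappa,\qquad n_0=(1-6\kappa)\Lambda^2.$$
Then $\alpha\le b\le\rho/e$ and $\alpha\le\kappa$.

*Interpolation.* Let $x_1,\dots,x_m$ be the zeros of the Chebyshev polynomial $\mathsf T_m$, and put $t_j=bx_j$. Let $c_j$ be the Lagrange basis polynomials for the nodes $t_j$, evaluated at $\alpha$. Thus
$$\sum_jc_jt_j^{\,i}=\alpha^i\qquad(0\le i<m).\tag{4}$$
Discrete orthogonality of the Chebyshev polynomials gives
$$\sum_jc_j^2=\frac1m\Big(1+2\sum_{i=1}^{m-1}\mathsf T_i(\alpha/b)^2\Big)\le2.$$
As $m$ is even, $\mathsf T_m(x)=\pm(1-m^2x^2/2+\cdots)$, so $\sum_jx_j^{-2}=m^2$. Hence $\sum_j(\alpha/t_j)^2=\kappa^2$. By Cauchy–Schwarz,
$$\sum_j|c_j|\,|\alpha/t_j|^i\le\sqrt2\,\kappa^i\qquad(i=1,2,3).\tag{5}$$

*The measure.* Start with the signed measure
$$n_0\Big(\delta_\alpha-\sum_jc_j(\alpha/t_j)^3\,\delta_{t_j}\Big),$$
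where $\delta_t$ is a unit point mass at $t$. Replace each atom of negative mass by an atom of the opposite mass at the opposite location. This preserves all odd moments and gives a positive measure $\Pi_0$ on $[-b,b]$. We call $n_0\delta_\alpha$ the main atom and the others corrections. By (4) and (5):

- The odd moments of $\Pi_0$ of orders $3,\dots,m+1$ vanish.
- Its total mass is at most $n_0(1+\sqrt2\kappa^3)\le\Lambda^2$.
- Its first moment is at least $n_0\alpha(1-\sqrt2\kappa^2)\ge\Lambda(1-7\kappa)\ge\lambda$.
- The main atom contributes $1-6\kappa$ to the second moment, and the corrections contribute at most $\sqrt2\kappa$.

Define $\Pi$ to be the multiple of $\Pi_0$ whose first moment is $\lambda$. The multiplier is at most one, so the upper bounds above also hold for $\Pi$.

*Higher moments.* For odd $k\ge m+3$,
$$\frac{|M_k|}{\rho^k}\le\frac{\alpha^2}{\kappa^2}\Big(\frac\alpha\rho\Big)^{k-4}+\sqrt2\Big(\frac b\rho\Big)^{k-2}\le e^{-(m-1)}+\sqrt2\,e^{-(m+1)}\le4e^{-m}.$$

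*The sum of squared weights.* Let $V=\sum_ia_i^2$. Use $e^x-1\le x+x^2$ on $[0,1]$, together with $\alpha^2/b^2\le\kappa$. The exponential formula for a Poisson process gives
$$\log\mathbb Ee^{V/b^2}=\int\big(e^{a^2/b^2}-1\big)\,\Pi(da)\le\frac{(1-6\kappa)(1+\kappa)+2\sqrt2\,\kappa}{b^2}\le\frac{1-2\kappa}{b^2}.$$
Therefore $\Pr(V>1-\kappa)\le e^{-\kappa/b^2}=e^{-m}$. By Lemma 3, the error is at most $5e^{-m}\le\delta$.

*Cost.* The expected number of passes is the mass of $\Pi$, which is at most $\Lambda^2$. By minimality, either $\Lambda^2=(14m)^3$ or $\Lambda-\lambda=7m\Lambda^{1/3}$. In the second case $\Lambda\le2\lambda$, since $\kappa\le1/14$, and
$$\Lambda^2-\lambda^2\le14m\Lambda^{4/3}=O(q\lambda^{4/3}).\qquad∎$$

### A.4 Lower bounds

We use three standard properties of relative entropy: the chain rule for a stopped sequence of observations, data processing, and joint lower semicontinuity under weak convergence. Let $n$ be the random number of evaluations.

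For a linear loss, we orthogonalize the query points as they arrive. Each query then reveals one new orthonormal coordinate of $g$, or nothing. We treat the output $X$ as query number $n+1$, so that the transcript determines $g^\top X$.

**Proof of Theorem 4(a).** We may restrict to a subsequence on which $\bar n$ is bounded. Let $\hat g=g/\|g\|$ and $R=d(\hat g^\top X)^2/\|X\|^2$. The simulation guarantee implies that $R$ converges in law to $(\sqrt s+Z)^2$, with $Z\sim\mathcal N(0,1)$.

Given $i-1$ queries, the unobserved part of $\hat g$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d-i+1$. The next revealed coordinate thus has conditional second moment at most $1/(d-i+1)$. Moreover, $R/d$ is at most the sum of the squares of the revealed coordinates. For a fixed integer $M$, it follows that
$$\mathbb E\big[R\,\mathbf 1\{n\le M\}\big]\le(\bar n+1)\frac d{d-M}.$$
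For any fixed $C>0$, Markov's inequality now gives
$$\mathbb E\min(R,C)\le(\bar n+1)\frac d{d-M}+\frac{C\bar n}M.$$
Let $d\to\infty$, then $M\to\infty$, then $C\to\infty$. We obtain $s+1\le\liminf\bar n+1$. ∎

**Proof of Theorem 4(b).** Let $P_t$ be the law of the transcript when $g\sim\mathcal N(0,\frac tdI)$, and put $s'=s+\sqrt s$. Under $P_t$, each new coordinate is $\mathcal N(0,t/d)$, independently of the past. By the chain rule,
$$\mathrm{KL}(P_s\|P_{s'})\le\frac{\bar n+1}2\Big(\frac s{s'}-1-\log\frac s{s'}\Big)=(1+o(1))\frac{\bar n+1}{4s}.$$
For $t\in\{s,s'\}$, we have $\|g\|^2=t+O_P(s/\sqrt d)=t+o_P(\sqrt s)$. Given $g$, the law of $g^\top X$ is within $\delta$ of $\mathcal N(\|g\|^2,\|g\|^2)$. So $(g^\top X-s)/\sqrt s$ converges in law to $\mathcal N(0,1)$ under $P_s$, and to $\mathcal N(1,1)$ under $P_{s'}$.

Data processing and lower semicontinuity give $\liminf\mathrm{KL}(P_s\|P_{s'})\ge1/2$. Hence $\bar n\ge(2-o(1))s$. ∎

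**Proof of Theorem 4(c).** Rescale so that $\theta=0$ and $\epsilon=1$. Fix $c,C,\xi>0$ with $cC<1$. For a unit vector $v$, define
$$f_v(x)=\frac c\lambda\,\mathrm{clip}_{[-C,C]}(v^\top x)\,\mathbf 1\{\|x\|^2\le(1+\xi)d\}.$$
By symmetry, $\lambda\,\mathbb E[f_v(z)z]=c\,\omega_d\,v$ for a scalar $\omega_d$. As $d\to\infty$,
$$\omega_d\to\omega:=\mathbb E\big[Z\,\mathrm{clip}_{[-C,C]}(Z)\big]=\Pr(|Z|\le C).$$

Draw $v$ uniformly and partition $\mathbb R^d$ into equal cubes. Give $\mathcal L$ a random sign on each cube, independently given $v$. Under $P$, the signs are fair. Under $P'$, the mean sign on a cube is the value of $f_v$ at its center.

Under either law, conditionally on $v$, the vector $\mu_{\mathcal L}=\mathbb E_z[\mathcal L(z)z]$ has total variance at most
$$\sum_{\text{cubes }D}\Big\|\int_Dz\,d\gamma\Big\|^2\le d\,\max_D\gamma(D).$$
Its conditional mean is zero under $P$. Under $P'$, its conditional mean tends to $\mathbb E[f_v(z)z]$ as the cubes shrink, by dominated convergence. For each $(d,\lambda)$, choose the cubes small enough that $\lambda\mu_{\mathcal L}=o_P(1)$ under $P$ and $\lambda\mu_{\mathcal L}=c\omega_dv+o_P(1)$ under $P'$.

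Then $v^\top X$ converges in law to $\mathcal N(0,1)$ under $P$, and to $\mathcal N(c\omega,1)$ under $P'$. For the joint laws of $v$, the transcript and the output, we conclude that
$$\liminf\mathrm{KL}(P\|P')\ge c^2\omega^2/2.$$

On the other hand, a query to a new cube with center $x$ contributes
$$-\tfrac12\log\big(1-f_v(x)^2\big)\le\frac{f_v(x)^2}{2(1-c^2C^2)}$$
to the relative entropy, and a repeated cube contributes nothing. Under $P$, the queries are independent of $v$. For every $x$, we have $\mathbb E_vf_v(x)^2\le(1+\xi)c^2/\lambda^2$. The chain rule gives
$$\mathrm{KL}(P\|P')\le\frac{(1+\xi)c^2}{2\lambda^2(1-c^2C^2)}\,\sup_{\mathcal L}\bar n.$$
Combining the two bounds,
$$\liminf\frac{\sup_{\mathcal L}\bar n}{\lambda^2}\ge\frac{\omega^2(1-c^2C^2)}{1+\xi}.$$
Let $c\to0$, then $C\to\infty$ and $\xi\to0$. ∎

### A.5 Trajectories

**Proof of Corollary 1.** Give the two runs the same internal randomness. As long as their histories agree, couple the next samples maximally. At each step they disagree with probability at most $\delta/T$, so the runs coincide with probability at least $1-\delta$. For the cost, apply Theorem 2 conditionally at each step, sum, and use Hölder's inequality for the terms with exponent $2/3$. The same argument with Theorem 3 covers bounded scores. ∎

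**Proof of Corollary 2.** Replacing one example changes $\mathcal L$ by at most $2/N$ at every point. For any unit vector $v$, it therefore changes $v^\top\mu$ by at most
$$\frac2N\,\mathbb E|v^\top z|=\frac{\sqrt{8/\pi}}N.$$
An exact sample of $\mathcal N(\lambda\mu,I)$ is thus a Gaussian mechanism with parameter $\sqrt{8/\pi}\,\lambda/N$. Under adaptive composition, these parameters add in squares [6]. Corollary 1 bounds the distance between this ideal mechanism and the simulated one by $\delta$. ∎
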